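# A short proof of Steel's consistency conditions for maximum parsimony and maximum compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

For characters generated on a fully resolved tree under the symmetric $r$-state model, Steel gave conditions on the substitution probabilities that make maximum parsimony, and for $r=2$ maximum compatibility, statistically consistent. We give a short, self-contained proof of both results under weaker numerical conditions. The parsimony result comes from one pointwise inequality. The compatibility result comes from recolouring two neighbouring subtrees and considering the most probable non-constant character.

**Key words.** Phylogenetic trees, maximum parsimony, maximum compatibility, statistical consistency.

**AMS subject classifications.** 05C05, 92D15

**Abbreviated title.** A short proof of two consistency conditions

## 1 Preliminaries

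Maximum parsimony and maximum compatibility both estimate an evolutionary tree by scoring every candidate against the states observed in present-day species. Fix a set $X$ of $n\ge4$ species. A *tree* will always have leaf set $X$ and no vertex of degree 2. It is *fully resolved* if every non-leaf vertex has degree 3, and an edge is *interior* if neither of its ends is a leaf.

A *character* is a map $f:X\to\{0,\dots,r-1\}$, where $r\ge2$. An *extension* of $f$ to a tree $T$ assigns states to all vertices and agrees with $f$ on $X$. It *changes* on an edge if the two ends receive different states. The least number of changes in an extension is the *parsimony score* $L(f,T)$. Given a sequence of characters, *maximum parsimony* (MP) chooses the trees with the smallest total score. *Maximum compatibility* (MC) chooses the trees for which the largest number of the characters satisfy $L(f,T)=|f(X)|-1$.

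The $N_r$ *model* of Neyman [5] is specified by a fully resolved tree $T$ and a probability $p(e)\in(0,\frac{r-1}{r})$ for each edge $e$. One vertex receives a uniformly random state, which is passed outwards along the edges. Independently on each edge $e$, the state is replaced with probability $p(e)$ by a uniformly chosen different state. Write $F$ for the resulting assignment of states to vertices, and $\mathbb P(f)$ for the probability that $F|_X=f$. The law of $F$ does not depend on the starting vertex and is invariant under permuting the states. Given the state at a vertex, the subtrees meeting there evolve independently. A method is *statistically consistent* if, on $k$ independent characters from this model, it chooses $T$ alone with probability tending to 1 as $k\to\infty$.

Felsenstein [2] showed that both methods can be inconsistent, even on four leaves. Steel [8, Theorem 1] gave sufficient conditions for consistency on any number of leaves, which we restate as Corollary 1. We know of no proof other than his. Its main work is to bound character probabilities for MC independently of $n$. (The simple general bound in [4, Proposition 3.4] has a factor exponential in $n$.) Steel uses two inductions over characters. The first has two subcases, and the second uses Menger's theorem to cut the tree into five pieces.

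Here a single inequality, (4) below, is applied twice and replaces both inductions. Its proof needs only a short recursion for subtrees whose leaves share one state. For MP, we compare two trees on a single realization of the model, which avoids estimating the probabilities of individual characters.

## 2 The consistency conditions and their proof

Removing an edge from a tree divides $X$ into two parts, called the *split* of that edge. Let $\Sigma(T)$ be the set of splits of $T$. A character *corresponds to* an edge if it takes exactly two states and these divide $X$ into the split of that edge. Thus $L(f,T)=1$ exactly when $f$ corresponds to an edge of $T$.

We use the following standard facts [1, 7]. Distinct edges have distinct splits, and a tree is determined by its splits. A tree has at most $2n-3$ edges, with equality when it is fully resolved.

**Lemma 1** *Let $T$ be fully resolved and let $T'\neq T$. Then $\Sigma(T)\setminus\Sigma(T')$ is nonempty, consists of splits of interior edges, and is at least as large as $\Sigma(T')\setminus\Sigma(T)$.*

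*Proof:* The comparison of sizes follows from $|\Sigma(T)|\ge|\Sigma(T')|$. If the first difference were empty, both would be, giving $T'=T$. A split that cuts off one leaf belongs to every tree. □

**Definitions.** Under the $N_r$ model on $T$, put
$$s:=\sum_e p(e),\qquad p_-:=\min_{e\text{ interior}}p(e),\qquad p_+:=\max_e p(e).$$
Write $w(e):=p(e)/(1-p(e))$ for the odds of a change on $e$, and $w_\pm:=p_\pm/(1-p_\pm)$.

**Theorem 1** *Consider the $N_r$ model on a fully resolved tree $T$.*

1. *MP is statistically consistent if $p_-(1-s)\ge s^2/2$.*
2. *For $r=2$, MC is statistically consistent if some $y\in(0,\frac12)$ satisfies*
$$w_+\le y(1-y)\qquad\text{and}\qquad w_->\frac{2y^2}{1-y}.\tag{1}$$

**Corollary 1 (Steel [8])** *In the same setting, let $x:=p_-+p_+$.*

1. *MP is statistically consistent if $s<1$ and $p_-\ge (r-1)s^2/(1-s)$.*
2. *For $r=2$, MC is statistically consistent if $p_-\ge p_+x+2x^2(1+x)$.*

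**Remark:** The requirement $s<1$ is tacit in [8]. The proof there uses it, and for $s>1$ the stated inequality would impose no restriction at all.

**Proof of Corollary 1** Part 1 is immediate. In Part 2 we have $p_-\le x/2\le p_+$, so the hypothesis gives $x/2\ge p_->\frac52x^2$. Hence $x<\frac15$, and
$$p_+=x-p_-<x(1-x)^2<x(1-x)(1-p_+),\qquad \frac{2x^2}{1-x}<\frac52x^2<p_-<w_-.$$
So (1) holds with $y=x$. □

**Proof of Theorem 1** There are finitely many trees on $X$. By the law of large numbers, it is therefore enough to show that $T$ has a strictly better expected score, on one random character, than any given $T'\ne T$.

*Part 1:* By Lemma 1, some interior edge $e$ of $T$ has a split that is not in $\Sigma(T')$. Let $K$ be the number of edges on which $F$ changes, let $A$ be the event that $F$ changes on $e$ and nowhere else, and put $f=F|_X$. Then
$$L(f,T')-L(f,T)\ \ge\ \mathbf 1_A-\binom K2.\tag{2}$$
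Indeed, on $A$ we have $K=1$, $L(f,T)=1$ and $L(f,T')\ge2$. Outside $A$, either $f$ is constant and the left side is 0, or the left side is at least $1-K\ge-\binom K2$.

Changes on different edges are independent, so
$$\mathbb P(A)=p(e)\prod_{e'\ne e}(1-p(e'))\ge p_-(1-s),\qquad \mathbb E\binom K2=\sum_{\{e',e''\},\,e'\ne e''}p(e')p(e'')<\frac{s^2}2.$$
The right side of (2) thus has positive expectation, as required.

*Part 2:* Let $P_0$ be the common probability of the two constant characters. We shall show that the characters corresponding to interior edges of $T$ have probability at least $w_-P_0$, while those with $L(f,T)>1$ have smaller probability.

For an edge $e=\{v,u\}$ of $T$, the *branch* $B$ at $v$ through $e$ consists of $e$ and the component of $T-e$ containing $u$. Its leaves are the members of $X$ in that component. If $u$ is not a leaf, then $B$ *forks* at $u$ into two smaller branches $B_0,B_1$. Given $F(v)$, let $a_B$ be the probability that all leaves of $B$ have state $F(v)$, and $b_B$ the probability that they all have the other state. We abbreviate $a_{B_i},b_{B_i}$ to $a_i,b_i$. Every branch satisfies
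$$b_B\le y\,a_B.\tag{3}$$
If $u$ is a leaf, this says $w(e)\le y$, which follows from (1). Otherwise, by induction and (1),
$$b_B=p(e)\,a_0a_1+(1-p(e))\,b_0b_1\le\big(w(e)+y^2\big)(1-p(e))\,a_0a_1\le y\,a_B,$$
since $a_B\ge(1-p(e))a_0a_1$.

**Claim:** *For each non-constant character $f$ there are characters $f_0,f_1$ with*
$$\mathbb P(f)\le y\,\big(\mathbb P(f_0)+\mathbb P(f_1)\big).\tag{4}$$
*At most one of $f_0,f_1$ is constant, and neither is constant if $L(f,T)>1$.*

Since $n\ge3$, we can omit some leaf and leave $f$ non-constant, so $f$ is non-constant on the leaves of some branch. Take a smallest such branch. It forks at a vertex $u$ into branches $B_0,B_1$, which by minimality can be labelled so that $f=i$ on the leaves of $B_i$. Let $C$ be the third branch at $u$. Define $f_i$ to agree with $f$ on the leaves of $C$ and to equal $i$ on all other leaves.

Let $c_i$ be the probability that $F(u)=i$ and that $F$ agrees with $f$ on the leaves of $C$. Then $\mathbb P(f_i)\ge c_ia_0a_1$, and (3) gives
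$$\mathbb P(f)=c_0\,a_0b_1+c_1\,b_0a_1\le y\,(c_0+c_1)\,a_0a_1\le y\,\big(\mathbb P(f_0)+\mathbb P(f_1)\big).$$
The characters $f_0,f_1$ are distinct and agree on the leaves of $C$, so they are not both constant. If $f_i$ is constant, then $f$ differs from $i$ exactly on the leaves of $B_{1-i}$, so $L(f,T)=1$. This proves the Claim.

Now let $M>0$ be the largest probability of a non-constant character, and apply the Claim to a character attaining it. If both $f_0$ and $f_1$ were non-constant, we would have $M\le2yM<M$. So exactly one is constant, and $M\le y(P_0+M)$, that is, $M\le yP_0/(1-y)$. Applying the Claim again, and then (1), we obtain
$$\mathbb P(f)\le2yM\le\frac{2y^2}{1-y}\,P_0<w_-P_0\qquad\text{whenever }L(f,T)>1.\tag{5}$$

Suppose instead that $f$ corresponds to an interior edge $e$ of $T$. Interchange the states 0 and 1 at every vertex on the side of $e$ where $f=1$. This maps the extensions of the all-zero character bijectively onto the extensions of $f$. It creates or removes a change on $e$ and on no other edge, so it multiplies the probability of each extension by $w(e)$ or $1/w(e)$. As $w(e)<1$, it follows that
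$$\mathbb P(f)\ge w(e)P_0\ge w_-P_0.\tag{6}$$

Finally, a two-state character counts towards the MC score of a tree exactly when it is constant or corresponds to an edge of that tree. Each split comes from two characters. In comparing $T$ with $T'$, the constant characters and the shared splits cancel. The remaining characters that count for $T$ satisfy (6), and those that count for $T'$ satisfy (5). By Lemma 1, the former exist and are at least as numerous as the latter. Hence $T$ has the larger expected score. □

## 3 Remarks

The condition for MP in Theorem 1 does not involve $r$. It lowers the required value of $p_-$ in [8] by a factor of $2(r-1)$.

For MC, when $w_+<\frac14$ the best choice of $y\in(0,\frac12)$ solves $y(1-y)=w_+$. Then $y/p_+\to1$ as $p_+\to0$. So for each $\varepsilon>0$, the condition $p_-\ge(2+\varepsilon)p_+^2$ suffices once $p_+$ is below a bound depending only on $\varepsilon$. The corresponding limiting constant in [8] is 3.

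If $r=2$ and all edges have the same probability $p$, this choice reduces (1) to $(1-y)^2>2y$, or equivalently $p/(1-p)<3\sqrt3-5$. Thus MC is consistent on every fully resolved tree whenever the common value $p$ is at most $0.16$. The value obtained in [8] is $0.087$.

A gap between sufficiency and necessity remains. Felsenstein's two-state example [2] has four leaves, probability $t$ on two non-adjacent edges, and probability $q$ on the other three. For small $t$, consistency is lost near $q=t^2$, whereas both parts of Theorem 1 require about $q>2t^2$. We have not addressed two questions raised in [8]: whether the MC result extends to $r>2$, and whether MP is consistent on all fully resolved trees when the edge probabilities are equal and below an absolute constant.

## 4 Acknowledgement

The plan of Part 2 is Steel's [8]: measure character probabilities against $P_0$, and then count splits. The lower bound (6) is his, with a different proof, and (3) is a rooted analogue of a special case of his upper bound (9). The recursion used for (3) is the usual pruning recursion for likelihoods [3]. Interchanging states across an edge is the spin flip familiar from Peierls' argument [6]. The simplification lies in inequality (2), and in inequality (4) together with its application to a most probable non-constant character.
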